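# Near-Optimal Budget Allocation for Crowdsourcing on Graphs: Logarithmic Planning Depth under Homophily and PSPACE-Hardness with Signed Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who buys noisy labels for dependent instances must decide which instance to query next. We study how hard it is to approach the accuracy of the Bayes-optimal adaptive policy with budget $T$, when the binary labels of $N$ vertices follow a pairwise model and the worker model is fixed.

If all dependencies are positive, then for any fixed $\eta,\varepsilon>0$, $O(\log N)$ sweeps of an optimistic policy update come within $\varepsilon$ of the optimum using $\lceil(1+\eta)T\rceil$ labels. This holds on every graph and at every coupling strength. It places the approximation problem in polynomial time with $O(\log N)$ alternations.

If negative dependencies are allowed, uniform sampling with exact inference and $\lambda T\le N$ labels loses $O(\lambda^{-1/2})$ in accuracy. For every fixed $\lambda\ge1$, improving this guarantee beyond a constant factor is PSPACE-hard.

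The sweeps are not a polynomial-time algorithm. With perfect workers, the positive case is NP-hard at some constant tolerance and PSPACE-hard at polynomially small tolerances.

## 1 INTRODUCTION

Crowdsourcing platforms sell labels one answer at a time. The answers are noisy and some instances are harder than others, so a requester with a fixed budget benefits from choosing each query after seeing the earlier answers.

Frazier et al. [2008] and Chen et al. [2013] treat this choice as a Bayesian Markov Decision Process (MDP) with independent instances. Kulkarni et al. [2023] extend the MDP to a graph whose edges carry positive or negative dependencies. They propose two one-step policies, GraphOBA-EXP and GraphOBA-OPT, and their theory concerns an infinite budget.

However, the object of interest is the optimal policy at a finite budget. Backward induction finds it through $T$ nested stages of maximizing and averaging. One-step policies discard this nesting, with no bound on the resulting loss. It is natural to ask how much nesting a near-optimal policy needs.

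We show that the answer depends on the signs of the edges. Under homophily, where all dependencies are positive, logarithmic depth suffices. The planner may assume that the workers' answers will be favorable, and a small random sample makes this optimism almost harmless. With signed edges, a graph can hide its most informative vertices behind an interactive proof. Approximate allocation is then as hard as any problem solvable in polynomial space.

Our contributions are as follows.

1. On every homophily graph, $K$ sweeps and $s\le N$ extra labels give a loss of $O(\sqrt{T\log N/(sK)})$ against the optimal adaptive policy, for a fixed worker model. At fixed tolerances on accuracy and budget, $O(\log N)$ alternations therefore suffice (Theorem 1).
2. On signed graphs, the problem is PSPACE-hard even with $\lambda$ times the budget, for any fixed $\lambda\ge1$ and a tolerance of order $\lambda^{-1/2}$. Uniform sampling matches this order (Theorem 2 and Proposition 1).
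3. With perfect workers, bounded-degree homophily graphs give NP-hardness at some constant tolerance and PSPACE-hardness at tolerance $N^{-\delta}$. They can also force a near-optimal policy to use more than $N^{1-\delta}$ batches (Theorem 3).

## 2 RELATED WORKS

One line of work designs myopic rules. Besides the policies above, it includes expected error minimization on graphs [Jun and Nowak, 2016]. Golovin and Krause [2011] prove guarantees for greedy rules under adaptive submodularity, and hardness without it. Accuracy lacks this property. With equally reliable noisy workers, a second answer on an isolated instance is worthless, while a third can break a tie.

Another line studies complexity. Krause and Guestrin [2009] compute optimal observation plans on chains and prove $\mathrm{NP}^{\mathrm{PP}}$-hardness on polytrees. Games against nature are PSPACE-hard [Papadimitriou, 1985], even approximately [Condon et al., 1997]. Those games prescribe the order of moves. Our requester may inspect any variable at any time, with a larger budget than the benchmark.

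Our update is reward-weighted regression, also called posterior policy iteration [Dayan and Hinton, 1997, Peters and Schaal, 2007, Rawlik et al., 2012]. Štrupl et al. [2022] prove its convergence and observe that a nonlinear transformation of the reward can change the optimal policy. Our rate uses the telescoping argument of Arimoto [1972], also used for policy gradients [Agarwal et al., 2021]. The new step converts an exponentially transformed reward back into real accuracy under arbitrarily strong dependence. It combines ideas from Holley's [1974] monotone coupling and Marton's [1996] entropy coupling.

Our PSPACE-hardness proof for signed graphs borrows several cryptographic ideas. These are hashing a transcript to obtain challenges [Fiat and Shamir, 1986, Canetti et al., 2019], authenticating a computation with stateless tokens [Goyal et al., 2010], and protecting wires against probes [Ishai et al., 2003]. Hirahara [2022] hides a secret behind a witness to prove hardness of learning. We make no cryptographic assumption.

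## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

We use a fully specified Bayesian version of the model of Kulkarni et al. [2023], with exact posteriors. Let $G=(V,E)$ have $N\ge2$ vertices. The labels $\sigma\in\{\pm1\}^V$ have prior

$$\mu(\sigma)\propto\prod_{uv\in E}(1+c_{uv}\sigma_u\sigma_v)\prod_{v\in V}(1+f_v\sigma_v),\tag{1}$$

with *strengths* $c_{uv}\in(-1,1)$ and *fields* $f_v\in(-1,1)$. Any model with positive $2\times2$ dependency matrices has this form. We call $G$ a *homophily graph* if every $c_{uv}\ge0$.

Each vertex has an unknown clarity $z_v\in(0,1]$. The clarities are drawn from a fixed law $\nu$, independently of each other and of $\sigma$. Given $(\sigma,z)$, each query at $v$ independently returns $+1$ with probability $\theta_v=(1+\sigma_vz_v)/2$, and $-1$ otherwise. Write $\rho=\mathbb E z_v$. This covers perfect workers ($z_v=1$), workers of constant reliability, and symmetric Beta priors on $\theta_v$.

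A *history* $h$ lists queries and their answers. We consider only histories whose answers have positive probability. Let $p(y\mid h,v)$ be the law of the next answer at $v$. The accuracy of the Bayes labeling and the optimal value are

$$R(h)=\frac1N\sum_v\max_{l=\pm1}\Pr(\sigma_v=l\mid h),\qquad \mathrm{OPT}(T)=\max_\pi\mathbb E^\pi R(h_T).\tag{2}$$

The maximum is over adaptive policies with $T$ queries, and a deterministic policy attains it.

The approximation problem $\mathrm{Gap}(\lambda,\varepsilon)$ takes a graph, a budget $T$ in unary, and a threshold $a$. It asks us to distinguish

$$\mathrm{OPT}(T)\ge a+\varepsilon\quad\text{from}\quad\mathrm{OPT}(\lceil\lambda T\rceil)\le a.$$

In computational statements the inputs are rational. We also assume that $\mathbb E[(1+z)^i(1-z)^j]$ can be computed to relative error $\xi$ in time $\mathrm{poly}(i+j,1/\xi)$. The examples above satisfy this when their parameters are rational.

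### 3.2 PLANNING DEPTH

We measure nesting by the number of alternations between existential and universal moves of a polynomial-time alternating machine. Constantly many alternations give the polynomial hierarchy, and polynomially many give PSPACE [Chandra et al., 1981]. Our theorems are unconditional. They place the two graph classes at different levels of complexity unless $O(\log n)$ alternations capture all of PSPACE.

### 3.3 UNIFORM POLICY

The Uniform policy queries independent uniformly random vertices and reports the Bayes labeling. A standard Occam argument [Blumer et al., 1987] gives the following baseline.

**Proposition 1.** *On any graph, Uniform with $1\le s\le N$ labels has expected accuracy at least $\mathrm{OPT}(T)-\frac2\rho\sqrt{T/s}$.*

The proof is in Appendix A. The bound is useful only when $s$ is much larger than $T$.

## 4 METHODOLOGY

We now build a policy for homophily graphs that needs only a small extra budget. Section 4.1 records the property that homophily provides. Section 4.2 introduces an optimistic objective that few sweeps can optimize. Section 4.3 turns the optimistic plan into a real policy.

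### 4.1 BAYESIAN SETUP

The policy starts with a *pilot* of $s$ Uniform queries, where $1\le s\le N$. Let $h_0$ be the resulting history. The policy then makes $T$ further queries.

**Proposition 2.** *Fix a query sequence on a homophily graph. List its answers, followed by the true labels in a fixed order. The conditional probability that an entry is $+1$ is nondecreasing in the preceding entries, over prefixes of positive probability.*

### 4.2 OBJECTIVE FUNCTION

Fix $\beta>0$. For a policy $\pi$ governing the last $T$ queries, define

$$Z^\pi(h)=\mathbb E^\pi[e^{\beta R(h_T)}\mid h],\qquad W(\pi)=\frac1\beta\,\mathbb E\ln Z^\pi(h_0).\tag{3}$$

Let $Z^\pi(h,v)$ be the same conditional expectation when the next query is $v$. Like GraphOBA-OPT, this objective favors lucky answers, but it does so over the whole horizon.

Let $\pi_0$ query uniformly. One *sweep* is the update

$$\pi_{k+1}(v\mid h)=\pi_k(v\mid h)\,\frac{Z^{\pi_k}(h,v)}{Z^{\pi_k}(h)}.\tag{4}$$

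**Proposition 3.** *On any graph,*

$$\frac1K\sum_{k=0}^{K-1}W(\pi_k)\ge\mathrm{OPT}(T)-\frac{T\ln N}{\beta K}.$$

Few sweeps therefore suffice when $\beta$ is proportional to $T$. At that scale, however, $W$ can be dominated by exponentially unlikely answers.

### 4.3 APPROXIMATE POLICY

The *shadow policy* of $\pi$ lets the planner see those unlikely answers. It keeps a real history $h$ and a shadow history $h'$, both starting at $h_0$. It repeats the following steps $T$ times.

1. Query $v$ with probability $\pi(v\mid h')Z^\pi(h',v)/Z^\pi(h')$, and receive an answer $y$.
2. Form the optimistic answer law
$$q(\cdot)=p(\cdot\mid h',v)\,Z^\pi(h',v,\cdot)/Z^\pi(h',v).$$
3. Set $y'=y$ with probability $\min\{1,q(y)/p(y\mid h,v)\}$, and set $y'=-y$ otherwise.
4. Append $(v,y)$ to $h$ and $(v,y')$ to $h'$.

At the end it reports the Bayes labeling of $h'$.

**Proposition 4.** *On a homophily graph, the shadow policy of any $\pi$ has expected accuracy at least $W(\pi)-\beta/(\rho^2s)$.*

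Propositions 3 and 4 lead to our first main result.

**Theorem 1.** *Consider homophily graphs with arbitrary degrees, strengths and fields.*

*(a) Let $T,K\ge1$, $1\le s\le N$, and $\beta=\rho\sqrt{sT\ln N/K}$. Draw $k$ uniformly from $\{0,\dots,K-1\}$. The shadow policy of $\pi_k$ uses $T+s$ labels and has expected accuracy at least*

$$\mathrm{OPT}(T)-\frac2\rho\sqrt{\frac{T\ln N}{sK}}.$$

*(b) Fix $\nu$ and $\eta,\varepsilon>0$. Then $\mathrm{Gap}(1+\eta,\varepsilon)$ is decidable in polynomial time with $O(\log N)$ alternations. With an oracle of this kind, a randomized polynomial-time policy attains accuracy $\mathrm{OPT}(T)-\varepsilon$ using at most $\lceil(1+\eta)T\rceil$ labels.*

The proof traps the real and shadow labels between two monotone processes. Each of these costs no more relative entropy than the optimism itself. Because the pilot estimates the average label, changing that average by a constant costs entropy of order $s$. The two bounding processes thus have nearly equal averages, and since they are ordered, they agree on most vertices. Appendix A gives the details.

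The theorem also covers graphs that become homophilous when the two classes are renamed at some vertices. This includes the experiments of Kulkarni et al. [2023] in which edge signs are taken from the ground truth.

## 5 SIGNED GRAPHS

We next remove the homophily assumption. Let $C(\rho)=1-h_2((1-\rho)/2)$, where $h_2$ is binary entropy in bits.

**Theorem 2.** *Fix $\nu$, a rational $c\in(0,1)$, and $\lambda\ge1$. Fix $\alpha\in(0,1)$ with $\lambda\log_2(1+\alpha^2)<C(\rho)$, and $0<\varepsilon<c\alpha/4$. It is PSPACE-hard to distinguish*

$$\mathrm{OPT}(T)\ge\frac{1+c\alpha}2-\varepsilon\quad\text{from}\quad\mathrm{OPT}(\lceil\lambda T\rceil)\le\frac12+\varepsilon,$$

*even when there are no fields, every strength is $\pm c$, and $\lceil\lambda T\rceil\le N$. The degrees are not bounded.*

For example, take perfect workers and $c=\alpha=0.995$. It is then PSPACE-hard to tell accuracy $0.99$ from accuracy $0.51$, even with $0.5\%$ more labels.

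In general, $\alpha=\rho/\sqrt{2\lambda}$ is admissible, because Pinsker's inequality gives $C(\rho)\ge\rho^2/(2\ln2)$.

**Corollary 1.** *Fix $\delta<c\rho/\sqrt{8\lambda}$. Suppose a randomized polynomial-time policy with oracle $O$ attains accuracy $\mathrm{OPT}(T)-\delta$ with $\lceil\lambda T\rceil$ labels on all these instances. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^O$.*

By Proposition 1, Uniform loses at most $2/(\rho\sqrt\lambda)$. Its dependence on $\lambda$ is therefore optimal among polynomial-time policies with an inference oracle, unless $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\#\mathrm P}$.

In the reduction, almost all vertices are noisy encodings of a secret. The secret is too long to learn from them within the budget. A cheaper copy sits at a hidden address, which the requester can find only by completing an interactive proof. The computation that checks this proof is masked, so querying its internal vertices does not help. Appendix B gives the construction.

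## 6 LIMITS UNDER HOMOPHILY

We finally examine three possible strengthenings of Theorem 1: polynomial running time, much smaller tolerances, and few rounds of interaction. A *batch* is a group of queries chosen before any of them is answered.

**Theorem 3.** *The following hold with perfect workers on bounded-degree homophily graphs, with fields and unequal strengths allowed.*

*(a) $\mathrm{Gap}(1+\eta,\varepsilon)$ is NP-hard for some constants $\eta,\varepsilon>0$.*

*(b) For every $\delta\in(0,1)$, $\mathrm{Gap}(1+N^{-\delta},N^{-\delta})$ is PSPACE-hard.*

*(c) For every $\delta\in(0,1)$, there are $\eta,\varepsilon>0$ and infinitely many instances on which every policy with $\lceil(1+\eta)T\rceil$ labels and at most $N^{1-\delta}$ batches has accuracy at most $\mathrm{OPT}(T)-\varepsilon$. The degree bound may depend on $\delta$.*

Thus the planning depth in Theorem 1 is logarithmic even when the interaction must be almost fully sequential. The proof, in Appendix C, shows that weak positive couplings can reward any local pattern of queries and answers.

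## 7 CONCLUSION

At fixed tolerances on accuracy and budget, allocation on homophily graphs needs only logarithmically many alternations. On signed graphs, improving on the guarantee of uniform sampling beyond a constant factor is PSPACE-hard. We do not know whether constantly many alternations suffice under homophily, or whether the extra budget can be removed. It is also open whether Theorem 2 holds at bounded degree.

## A PROOFS OF PROPOSITIONS 1–4 AND THEOREM 1

### A.1 THE PILOT AND PROPOSITION 1

Let $(v_j,y_j)_{j\le s}$ be the pilot. For fixed $g\in\{\pm1\}^V$, put

$$X_g=\frac1N\sum_vg_v\sigma_v-\frac1{\rho s}\sum_{j=1}^sg_{v_j}y_j .$$

Given $(\sigma,z)$, the terms $g_{v_j}y_j$ are independent signs with mean $N^{-1}\sum_vg_v\sigma_vz_v$. Apply Hoeffding's lemma to these terms, and then to the independent $z_v$. Since $s\le N$, for every real $u$,

$$\mathbb Ee^{uX_g}\le\exp\Big(\frac{u^2}{2\rho^2s}+\frac{u^2}{8\rho^2N}\Big)\le\exp\Big(\frac{u^2}{\rho^2s}\Big).\tag{5}$$

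A deterministic optimal policy reports a labeling from a fixed set $\mathcal G$ of size at most $2^T$. Choose the $g\in\mathcal G$ that maximizes $\sum_jg_{v_j}y_j$. Its accuracy falls short of the best member of $\mathcal G$ by at most

$$\tfrac12\Big(\max_{\mathcal G}X_g+\max_{\mathcal G}(-X_g)\Big).$$

By (5), each maximum has expectation at most $(2/\rho)\sqrt{T\ln2/s}$. The Bayes labeling does at least as well in expectation. ∎

### A.2 PROPOSITION 2

A nonnegative function $F$ on a product of chains is *log-supermodular* if $F(x\vee x')F(x\wedge x')\ge F(x)F(x')$. This property is preserved by products and by integrating out coordinates against a product measure [Karlin and Rinott, 1980].

Use as reference measure for each $\theta_v$ the law of $(1\pm z_v)/2$ with a fair sign. The joint density of $(\theta,\sigma,y)$ is proportional to

$$\mu(\sigma)\prod_v\mathbf 1[\sigma_v=\operatorname{sign}(2\theta_v-1)]\prod_j\big(1+y_j(2\theta_{v_j}-1)\big).$$

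Every factor is log-supermodular, the first because $c_{uv}\ge0$. So the law $P$ of each prefix is log-supermodular. For prefixes $x\le x'$, this gives $P(x,+)P(x',-)\le P(x',+)P(x,-)$, which is the claim. ∎

### A.3 PROPOSITION 3

For later use, allow $\pi_{k+1}$ to be any policy that is at least $e^{-\xi}$ times the right side of (4). Write $Z_k=Z^{\pi_k}$.

After the pilot, run an optimal $T$-query policy that ignores the pilot, and denote expectations by $\mathbb E^*$. Then $\mathbb E^*R(h_T)\ge\mathrm{OPT}(T)$. Along each trajectory,

$$\beta R(h_T)-\ln Z_k(h_0)=\sum_{t<T}\ln\frac{Z_k(h_t,v_t)}{Z_k(h_t)}+\sum_{t<T}\ln\frac{Z_k(h_{t+1})}{Z_k(h_t,v_t)}.$$

Each ratio in the second sum has conditional mean one. By Jensen's inequality, that sum has nonpositive expectation. Hence

$$\beta\big(\mathrm{OPT}(T)-W(\pi_k)\big)\le\xi T+\mathbb E^*\sum_{t<T}\ln\frac{\pi_{k+1}(v_t\mid h_t)}{\pi_k(v_t\mid h_t)}.$$

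Summing over $k$ telescopes. Since $\pi_K\le1$ and $\pi_0=1/N$,

$$\frac1K\sum_{k<K}W(\pi_k)\ge\mathrm{OPT}(T)-\frac{T\ln N}{\beta K}-\frac{\xi T}\beta.\tag{6}$$

Taking $\xi=0$ proves the proposition. ∎

### A.4 PROPOSITION 4

**A common source of randomness.** For the analysis, follow the $T$ queries by $N$ steps that reveal the true labels. Let $x_t$ and $x'_t$ be the real and shadow outcomes. Let $p_t$ and $p'_t$ be the model's probabilities of $+1$ given the respective histories. Put $q_t=q(+1)$ during the queries and $q_t=p'_t$ afterwards.

Draw $U_t$ uniformly from $[0,p_t]$ if $x_t=+1$, and from $(p_t,1]$ otherwise. Given the past and the current query, $U_t$ is uniform on $[0,1]$. Set $x'_t=+1$ exactly when $U_t\le q_t$. During the queries, this reproduces step 3 of the policy.

**The shadow law.** Given $h_0$, multiplying the shadow transition probabilities shows that $h'_T$ has density $e^{\beta R}/Z^\pi(h_0)$ relative to the trajectory law of $\pi$. Its relative entropy, averaged over the pilot, is therefore $\beta\,\mathbb ER(h'_T)-\beta W(\pi)$.

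By the chain rule, this is at least the part due to the answers, which is

$$\kappa=\mathbb E\sum_t\mathrm{kl}(q_t\|p'_t).$$

Here $\mathrm{kl}$ is Bernoulli relative entropy. Thus

$$\mathbb ER(h'_T)\ge W(\pi)+\kappa/\beta.\tag{7}$$

The shadow labels $\sigma'$ follow the posterior given $h'_T$. So the reported labeling agrees with $\sigma'$ on an expected fraction $\mathbb ER(h'_T)$ of the vertices. It remains to compare $\sigma'$ with $\sigma$.

**Two bounding processes.** Define $x^+$ and $x^-$ using the same pilot and the same queries. Let $p_t^\pm$ be the model's probabilities of $+1$ given their histories, and set

$$x_t^+=+1\iff U_t\le\max(p_t^+,q_t),\qquad x_t^-=+1\iff U_t\le\min(p_t^-,q_t).$$

By induction, both $x$ and $x'$ lie between $x^-$ and $x^+$. Indeed, if this holds before step $t$, Proposition 2 places $p_t$ and $p'_t$ in $[p_t^-,p_t^+]$.

The bounding histories keep positive probability. If $p_t^+=0$, then $p'_t=q_t=0$. If $p_t^-=1$, then $p'_t=q_t=1$.

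**Their entropy cost.** We have

$$\mathrm{kl}\big(\max(p_t^+,q_t)\,\|\,p_t^+\big)\le\mathrm{kl}(q_t\|p'_t).\tag{8}$$

The left side vanishes if $q_t\le p_t^+$. Otherwise $p'_t\le p_t^+<q_t$, and $\mathrm{kl}(q_t\|\cdot)$ decreases on $[0,q_t]$.

Let $P^+$ be the law of the upper transcript, including the pilot, queries and labels. Let $\pi^+$ choose each query according to its $P^+$-conditional law given the upper history. Let $P^\circ$ be the transcript law of $\pi^+$ in the true model.

The pilot and the queries contribute nothing to $\mathrm{KL}(P^+\|P^\circ)$. Under $P^+$, the probability of $+1$ at step $t$ is the conditional mean of $\max(p_t^+,q_t)$ given the upper history and the query. Convexity and (8) therefore give $\mathrm{KL}(P^+\|P^\circ)\le\kappa$.

Under $P^\circ$, the pilot and the labels have their true joint law, so (5) applies with $g\equiv1$. The entropy inequality gives $u\,\mathbb E_{P^+}X_{\mathbf 1}\le\kappa+u^2/(\rho^2s)$ for all $u>0$. Hence

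$$\mathbb E_{P^+}X_{\mathbf 1}\le\frac2\rho\sqrt{\kappa/s},\qquad\text{and symmetrically}\qquad\mathbb E_{P^-}X_{\mathbf 1}\ge-\frac2\rho\sqrt{\kappa/s}.$$

The two processes share the pilot, so its term cancels when we subtract:

$$\mathbb E\,\frac{|\{v:\sigma_v\ne\sigma'_v\}|}N\le\mathbb E\sum_v\frac{\sigma_v^+-\sigma_v^-}{2N}\le\frac2\rho\sqrt{\frac\kappa s}\le\frac\kappa\beta+\frac\beta{\rho^2s}.$$

Subtracting this from (7) proves the proposition. ∎

### A.5 THEOREM 1

Part (a) follows by adding the errors in Propositions 3 and 4.

For (b), assume $\varepsilon\le1$. Since $z_v>0$ almost surely, there is a constant $m_0$ such that the majority of $m_0$ answers at a vertex errs with probability at most $\varepsilon/4$. If $T\ge m_0N$, round-robin querying attains accuracy $1-\varepsilon/4$, and both claims are immediate. The case $T=0$ needs only the marginals computed below.

Otherwise take

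$$s=\min(\lceil\eta T\rceil,N),\qquad K=\Big\lceil\frac{16\,T\ln N}{\rho^2\varepsilon^2s}\Big\rceil=O(\log N),$$

and $\beta$ as in (a). Let $\overline W$ be the average of the $W(\pi_k)$. By (6) and Proposition 4,

$$\mathrm{OPT}(T)-\varepsilon/4-\xi T/\beta\le\overline W\le\mathrm{OPT}(T+s)+\varepsilon/4.\tag{9}$$

We use the relativized theorem of Stockmeyer [1985]. It applies to a sum, over strings of polynomial length, of nonnegative integers computable in polynomial time with oracle $O$. Such a sum can be approximated to any inverse-polynomial relative error, deterministically, in polynomial time with a $\Sigma_2^O$ oracle.

**The levels.** History probabilities and posterior marginals are ratios of such sums over $\sigma$, after scaling and rounding. So $p$ and $e^{\beta R}$ can be approximated at a bottom level.

Given $\pi_k$, the values $Z^{\pi_k}$ are sums over continuations of products of available numbers. One more application of the theorem gives weights whose normalization is a valid $\pi_{k+1}$ in A.3, with $\xi$ inverse-polynomial. Errors do not compound, because (6) compares each policy with the exact update of its computed predecessor. Since $1\le Z^{\pi_k}\le e^\beta$, the rounded weights have polynomial bit length, uniformly over $k\le K$.

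**The alternations.** A claim about a value at one level is a $\Sigma_3$ predicate over a polynomial-time computation that calls lower levels. An alternating machine guesses the results of those calls, then universally selects one to verify. Each level thus costs $O(1)$ alternations and a fixed polynomial time, and passes on a single claim.

A last level averages over the pilot to approximate $\overline W$. By (9), comparing the result with $a+\varepsilon/2$ decides the gap problem.

**The policy.** The same functions give each transition probability of the shadow policy to any inverse-polynomial accuracy, and likewise its final marginals. The policy can therefore be run with a further loss below $\varepsilon/4$. Its total loss is at most $\varepsilon$ when $\xi$ is small enough. ∎

## B PROOFS OF THEOREM 2 AND COROLLARY 1

### B.1 TOOLS

Fix a PSPACE language and an input of length $n$. Limits are taken as $n\to\infty$. We use three published results.

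**Interactive proofs** [Shamir, 1992, Shen, 1992]. There is a polynomial $d=d(n)$ such that, whenever $2^L>d$, the language has a protocol with at most $d$ rounds of the following form. The prover sends $dL$ bits, and the verifier replies with a uniform challenge in $\{0,1\}^L$. A circuit constructible in time $\mathrm{poly}(n,L)$ decides acceptance.

- On a yes-instance, the prover can win for all challenges.
- On a no-instance, call a transcript *doomed* if its current claim is false or a check has failed. The empty transcript is doomed, and complete doomed transcripts are rejected. After a doomed transcript and any message, at most $d$ challenges escape being doomed.

**Private circuits** [Ishai et al., 2003]. Given a Boolean circuit and an integer $t$, one can construct in time polynomial in both a randomized circuit with gates of fan-in at most two. It maps random XOR-sharings of the input bits to XOR-sharings of the output bits. Any $t$ of its wires have a joint law that does not depend on the input.

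**Channel codes** [Forney, 1966]. Fix $0<r<C(\rho)$. For large $k$, there are polynomial-time encodable codes from $k$ bits to at most $k/r$ bits. Their decoding error tends to zero when each bit is flipped independently with probability $(1-\rho)/2$.

Increase $\alpha$ slightly to make it dyadic, and fix $r$ with $\lambda\log_2(1+\alpha^2)<r<C(\rho)$.

### B.2 A RANDOM TABLE

**Targets.** The secret is a uniform $a\in\{0,1\}^k$. Take a field $\mathbb F$ of characteristic two with $kn\le|\mathbb F|<2kn$, and identify its elements with bit vectors. For $j=(x,u)\in\mathbb F^2$, let

$$\chi_j(a)=(-1)^{\langle u,\ \sum_{i<k}a_ix^i\rangle},$$

as in Alon et al. [1992]. Let $M=|\mathbb F|^2$, and normalize inner products on $\mathbb R^M$ by $1/M$. For $a\ne a'$, the product $\langle\chi(a),\chi(a')\rangle$ is the fraction of field elements that are roots of a nonzero polynomial of degree below $k$. It therefore lies in $[0,1/n]$.

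*Target* $j$ is $\chi_j(a)\zeta_j$, where the $\zeta_j$ are independent signs of mean $\alpha$.

**Tokens.** Let $J$ be the total number of prover bits. Choose independent random functions $H_j:\{0,1\}^L\times\{0,1\}\to\{0,1\}^L$ for $j\le J$. An initial token $t_0$ and prover bits $w_1,\dots,w_J$ define a chain $t_j=H_j(t_{j-1},w_j)$. The challenge after each message is the current token.

Write the verifier as a NAND circuit whose inputs are the bits of all pairs $(w_j,t_j)$. The bits of $(w_j,t_j)$ *belong to step $j$*. Add redundant gates so that every input has a path to the output.

**Facts and rules.** A *fact* $(j,t,e,b)$ asserts that wire $e$ has value $b$ when step $j$ has token $t$. Each fact receives an independent uniform $L$-bit *tag*. There are four kinds of rule.

| Rule | Parameters | Premises | Result |
|---|---|---|---|
| Record | $j,t,w$, and an input $e$ of step $j$ | none | $t'=H_j(t,w)$ and the tag of $(j,t',e,b)$, where $b$ is bit $e$ of $(w,t')$ |
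| Carry | $j,t,w,b$, and an input $e$ of an earlier step | $(j-1,t,e,b)$ | the tag of $(j,H_j(t,w),e,b)$ |
| Gate | $t,b_1,b_2$, and a gate $e$ with inputs $e_1,e_2$ | $(J,t,e_1,b_1)$ and $(J,t,e_2,b_2)$ | the tag of $(J,t,e,1-b_1b_2)$ |
| Open | $t$ | $(J,t,\mathrm{output},1)$ | the channel encoding of $a$ |

The table has one *cell* for every rule, every choice of its parameters, and every choice of candidate tags for its premises. The cell holds the result if all candidates are correct, and zeros otherwise.

Let $\omega$ collect the uniform bits that specify $a$, the $\zeta_j$, the $H_j$ and the tags. Let $F(\omega)$ output the targets, the Open cells, $n$ copies of every other cell, and $n$ zeros. We identify a bit $b$ with the sign $(-1)^b$.

**Parameters.** On a yes-instance, the honest prover reaches a valid Open cell through $\mathrm{poly}(n,L)$ other cells. Let $T_0$ be a polynomial in $n$ that, for every $L\le n$, bounds the number of bits in all copies of these cells plus the $n$ zeros.

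Put $k=nT_0$, and let $T$ be $T_0$ plus the codeword length. Set

$$Q=\lceil\lambda T\rceil\le(1+o(1))\lambda k/r,\qquad L=\lceil\log_2(n(Q^2+Qd))\rceil.$$

Then $L=O(\log n)$. There are at most $2^{3L}\mathrm{poly}(n)$ cells, so a circuit for $F$ can be built in polynomial time.

### B.3 SOUNDNESS OF THE TABLE

**Lemma 1.** *On a no-instance, suppose an algorithm adaptively reads at most $Q$ bits of $F(\omega)$ and outputs $g\in[-1,1]^M$. Then*

$$\mathbb E\,\frac1M\sum_jg_j\chi_j(a)\zeta_j\le\varepsilon+o(1).$$

*Proof.* Give the algorithm a whole cell whenever it reads a bit of that cell. For Record and Carry cells, also give it $H_j(t,w)$, which we then call *evaluated*. A fact is *issued* once a cell has returned its tag as a result.

Consider an ideal experiment in which all Open cells return zeros, as do all cells with an unissued premise. There, unissued tags and unevaluated values of $H$ are uniform given the algorithm's view. We bound three bad events.

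1. A candidate equals the tag of its unissued premise. This has probability at most $2Q/2^L$.
2. A new value of $H$ equals a token already used as an argument or obtained as a value. This has probability at most $2Q^2/2^L$.
3. Before event 2, a new value extends an evaluated chain from step $0$ and supplies a challenge that escapes a doomed transcript. The chain is unique, so this has probability at most $Qd/2^L$.

The total probability is $o(1)$.

Without event 2, each pair $(j,t)$ has at most one evaluated predecessor, and every chain is evaluated in forward order. Without event 3 as well, every complete evaluated chain is doomed.

By induction on the rules, each issued fact is true of the chain traced backwards from its token. Issuing $(J,t,\mathrm{output},1)$ requires facts for all inputs, and hence a complete accepted chain. So this fact is never issued. The real and ideal experiments therefore agree with probability $1-o(1)$.

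In the ideal experiment, the view depends on $a$ only through at most $Q$ targets. Each unread $\zeta_j$ is independent of the view and of $a$, and $Q=o(M)$. The expectation in the lemma is thus $\alpha\,\mathbb E\langle g,\chi(a)\rangle+o(1)$.

Let $\mathcal L(g)=\{a':\langle g,\chi(a')\rangle\ge\varepsilon\}$, and let $\ell$ be its size. Cauchy–Schwarz gives $\ell^2\varepsilon^2\le\ell+\ell^2/n$. Hence $\ell\le2/\varepsilon^2$ for large $n$.

Compare the ideal experiment with one in which the targets are fair signs independent of $a$. The likelihood ratio is $\prod_i(1+\alpha y_i\chi_{j_i}(a))$, over the distinct targets $j_i$ read and their values $y_i$. Under the fair experiment, its second moment is at most $(1+\alpha^2)^Q$. A second use of Cauchy–Schwarz gives

$$\Pr(a\in\mathcal L(g))\le\big((1+\alpha^2)^Q\cdot2\varepsilon^{-2}2^{-k}\big)^{1/2}=o(1),$$

by the choice of $r$. ∎

### B.4 REALIZING THE TABLE AS A GRAPH

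**Masking.** Apply the private-circuit construction to $F$ with $t=2Q$, and call the result the *core*. Its input shares are independent fair bits, and their XORs define $\omega$.

Give each output its own *decoder*, following Chaum [1988]. If the output has shares $s_i$, draw fresh fair bits $r_{ij}=r_{ji}$ and compute

$$s'_i=s_i\oplus\bigoplus_{j\ne i}r_{ij}.$$

Then XOR the $s'_i$ to obtain the output. Call $(s_i,(r_{ij})_j)$ *row $i$*. Every decoder wire is a function of one row or of the vector $s'$.

Condition on the core and on a set $I$ of rows. The bits $r_{ij}$ with $i,j\notin I$ make $(s'_i)_{i\notin I}$ uniform subject to its parity. So, given the core, the joint law of these rows and $s'$ depends only on $(s_i)_{i\in I}$ and the output bit.

It follows that any $2Q$ wires can be sampled from at most $2Q$ core wires and the outputs whose decoders they touch. By privacy of the core, their law given $\omega$ depends only on those outputs.

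**Pairwise interactions.** Expand each gate into $O(1)$ NAND gates. For a NAND gate with inputs $x,y$ and output $1-w$, use the penalty

$$xy-2(x+y)w+3w$$

of Rosenberg [1975]. It is zero when $w=xy$ and at least one otherwise. Let $\mathcal E$ be the sum of the penalties.

Create a vertex for every wire and a reference vertex $o$. Represent the value of wire $u$ by $(1-\sigma_u\sigma_o)/2$. Then

$$4\mathcal E=\text{constant}-\sum_{uv}A_{uv}\sigma_u\sigma_v,$$

with polynomially bounded integers $A_{uv}$.

Join $u$ and $v$ by $B|A_{uv}|$ paths of length two, each with strengths $c$ and $c\operatorname{sign}A_{uv}$. Summing out the middle vertices leaves a law proportional to $\exp(-4B\operatorname{artanh}(c^2)\,\mathcal E)$. A polynomial $B$ makes $\Pr(\mathcal E>0)\le2^{-n}$.

Finally, attach equally many leaves, with strength $c$, to the output vertex of each target. Use enough leaves that they form a fraction $1-o(1)$ of the graph and $Q=o(N)$. Leaves do not change the law of the other vertices.

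Let $\mu^\circ$ be the prior conditioned on $\mathcal E=0$. Under $\mu^\circ$, the sign $\sigma_o$ is fair and the wires form an independent random execution of the masked circuit. Replacing the prior by $\mu^\circ$ changes any policy's accuracy by at most $2^{-n}$.

**Lemma 2.** *Under $\mu^\circ$, consider a procedure that sees $\sigma_o$ and adaptively reads $Q$ labels. Its view can be simulated, jointly with $\omega$, by reading at most $Q$ bits of $F(\omega)$.*

*Proof.* Each label is a randomized function of $\sigma_o$ and either one wire or the inputs of one gate of the masked circuit. The randomness is independent across vertices. Each vertex therefore involves at most two wires and touches at most one decoder.

For any fixed sequence of at most $Q$ vertices, the law of their labels given $\omega$ depends only on the outputs touched. Taking ratios, the same holds for the law of the last label given the earlier ones. The simulator reads each output when it is first touched, and samples from these conditional laws. ∎

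### B.5 COMPLETING THE REDUCTION

**Yes-instances.** Single answers at distinct vertices are independently correct with probability $(1+\rho)/2$. The policy learns $\sigma_o$ by a majority vote over the $n$ zeros. It follows the honest prover through the table, reading each bit by a majority vote over its $n$ copies. It then reads a valid Open cell and decodes $a$.

This uses at most $T$ labels and succeeds with probability $1-o(1)$. Reporting $\sigma_o\chi_j(a)$ on the leaves of target $j$ gives accuracy $(1+c\alpha)/2-o(1)$.

**No-instances.** Give the policy $\sigma_o$ and the true label of each vertex it queries. It can simulate the workers from these. Let $g_j$ be the average, over the leaves of target $j$, of $\sigma_o$ times the reported label, counting queried leaves as zero.

Given the execution and the view, an unqueried leaf has mean $c\,\sigma_o\chi_j(a)\zeta_j$. By Lemmas 1 and 2, the accuracy is at most

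$$\frac12+\frac c2\,\mathbb E\,\frac1M\sum_jg_j\chi_j(a)\zeta_j+o(1)\le\frac12+\varepsilon$$

for large $n$. This proves Theorem 2.

For Corollary 1, take $\alpha=\rho/\sqrt{2\lambda}$ and an admissible $\varepsilon$ with $3\varepsilon<c\alpha/2-\delta$. The assumed policy has accuracy above $1/2+2\varepsilon$ on yes-instances and at most $1/2+\varepsilon$ on no-instances. Both $\mu^\circ$ and the workers can be sampled in polynomial time to inverse-polynomial error. Repeated simulation therefore decides the language. ∎

## C PROOF OF THEOREM 3

### C.1 ENCODING A GAME

A *game* has $n$ variables. Variable $i$ receives a *choice* $b_i\in\{\pm1\}$ and then a *coin* $r_i\in\{\pm1\}$. Each constraint reads the choices and coins of at most $D$ variables, and each variable occurs in at most $D$ constraints.

A *play* sets all variables in an adaptively chosen order. Its *bias* is the largest absolute conditional mean of a coin given the past. It has $k$ *rounds* if its steps form $k$ consecutive groups, with the variables and choices of each group fixed at its start.

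**Lemma 3.** *Fix $D$. From a game and a rational $\gamma\in(0,1]$, one can construct in polynomial time a bounded-degree homophily graph with $N=\Theta(n)$ and a threshold $a$. With perfect workers and some $\varepsilon_0=\Omega_D(\gamma^2)$, the following hold.*

*(i) If some strategy satisfies every constraint for all coins, then $\mathrm{OPT}(n)\ge a+\varepsilon_0$.*

*(ii) Suppose every play of bias at most $\gamma/10$ violates at least $\gamma n$ constraints in expectation. Then every policy with at most $(1+\varepsilon_0)n$ labels has accuracy at most $a$. If the hypothesis holds for plays with at most $k+1$ rounds, the conclusion holds for policies with at most $k$ batches.*

*Proof.* Constants below depend only on $D$, and $\tau>0$ is a small parameter.

**Construction.** Give each variable two *terminals*, one for each choice, with zero field. Querying a terminal makes that choice, and the answer is the coin. For any vertex $u$, let $x_u$ be its observed label, or $0$ if it is unqueried.

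Count a constraint as violated unless each of its variables has exactly one queried terminal and the resulting values satisfy it. Let $\mathrm{viol}(x)$ be the number of violated constraints.

For a constraint with terminals $u_1,\dots,u_p$, put $S=\sum_i3^{i-1}x_{u_i}$. This maps the patterns bijectively onto the integers of $[-m,m]$, where $m=(3^p-1)/2$. Let $\phi(S)\in\{0,1\}$ indicate violation.

The second differences of $2S^2-2\phi(S)$ lie in $\{0,2,4,6,8\}$. Hence there are integers $0\le a_j\le4$ such that

$$\sum_{|j|<m}a_j|S-j|=2S^2-2\phi(S)+(\text{an affine function of }S).\tag{10}$$

For each $j$, add $a_j$ vertices with field $-j\tau$, each joined to every $u_i$ with strength $3^{i-1}\tau$.

Expand (10) using $x_u^2=|x_u|$. Add leaves of strength $\tau$ and zero field to the terminals, until all the $|x_u|$ have the same coefficient $\Lambda=O(1)$, at least as large as every $m$. Then

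$$\frac1\tau\sum_{v\text{ non-terminal}}\Big|f_v+\sum_uc_{uv}x_u\Big|=F_0+\Lambda\sum_{u\text{ terminal}}|x_u|-2\,\mathrm{viol}(x)+P(x).\tag{11}$$

Here $F_0$ is a computable constant. The polynomial $P$ consists of monomials $x_u$ and $x_ux_{u'}$ with $u\ne u'$, and its absolute coefficients sum to $O(n)$.

**Posterior means.** Given all other labels, $\sigma_v$ has mean $f_v+\sum_uc_{uv}\sigma_u+O(\tau^3)$, which is $O(\tau)$. So an unqueried vertex has posterior mean

$$f_v+\sum_uc_{uv}x_u+O(\tau^2).$$

Every first answer at a vertex also has conditional mean $O(\tau)$. Conditioning on the last revealed factor of each monomial gives $\mathbb EP(x)=O(\tau n)$ under any policy.

**Accuracy.** Let $\Phi=N(2R-1)$ be the sum of the absolute posterior means. Each queried vertex contributes $1$. Each queried non-terminal adds at most $\tau\Lambda$ through the unqueried terminals. By (11), a policy with at most $T'$ queries satisfies

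$$\mathbb E\Phi\le T'(1+\tau\Lambda)+\tau F_0-2\tau\,\mathbb E\,\mathrm{viol}(x)+O(\tau^2n).\tag{12}$$

Equality holds up to $O(\tau^2n)$ if the policy queries exactly $T'$ distinct terminals and nothing else. In case (i), this applies with $T'=n$ and no violations.

Conversely, any policy defines a play. The first query to a variable's terminals sets that variable, and the remaining variables are set in a last round with fair coins. This play has bias $O(\tau)$ and violates at most $\mathrm{viol}(x)$ constraints.

Take $\tau=\gamma/C_0$ for a large constant $C_0$. If $T'\le n+\tau\gamma n/4$, then (12) separates the two cases by at least $\tau\gamma n$. Dividing by $2N$ gives the lemma. ∎

### C.2 THREE GAMES

**Part (a).** For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF formulas with five occurrences per variable from those in which every assignment violates at least $\gamma n$ clauses [Feige, 1998]. Impose the clauses on the choices and apply Lemma 3.

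**Part (b).** Use the protocol of B.1 with $L=\lceil\log_2(100d^2)\rceil$, so that its soundness error is at most $1/100$. Pad it so that the two parties alternate single bits.

For step $t$, introduce variables $m_t$ and $\ell_t$. The choice of $m_t$ is the prover's bit, and the coin of $\ell_t$ is the verifier's bit. Require the choice of $\ell_t$ to equal the product of the coins of $m_t$ and $\ell_{t-1}$, omitting the latter when $t=1$. Further variables and constraints check the verifier's circuit, written with bounded fan-out, and its acceptance. Let $n_0$ be the total number of variables.

On a yes-instance, all constraints can be satisfied for all coins. On a no-instance, first suppose the coins are fair. Let $E$ be the event that some $\ell_t$ is set before $m_t$ or before $\ell_{t-1}$.

- On $E$, the first such constraint fails with conditional probability $1/2$.
- Outside $E$, the play follows a legitimate prover strategy. The probability of avoiding $E$ and being accepted is at most $1/100$.

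So some constraint fails with probability at least $0.49$.

Put $\gamma=1/(3n_0)$. Coins of bias at most $\gamma/10$ can be coupled to fair coins with total mismatch probability at most $1/60$. Some constraint then still fails with probability above $1/3$.

This argument applies to each of several disjoint copies, however they are interleaved. Take polynomially many copies, so that $n\ge n_0^{3/\delta}$. Lemma 3 gives $\varepsilon_0=\Omega(n^{-2\delta/3})$, which exceeds $2N^{-\delta}$ for large $n$.

**Part (c).** Schnitger [1983] gives a constant $\gamma_0>0$ and infinitely many bounded-degree directed acyclic graphs with the following property. If the graph has $n$ nodes, then deleting fewer than $\gamma_0n$ of them leaves a path with at least $n^{1-\delta/2}$ nodes.

Use one variable per node. For each node with parents, require its choice to equal the product of their coins. Playing in topological order satisfies every constraint.

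Consider a play with at most $N^{1-\delta}+1$ rounds and bias at most $1/3$. Call a node *early* if one of its parents is set in the same round or later. Rounds strictly increase along any path of nodes that are not early. For large $n$, there are therefore at least $\gamma_0n$ early nodes.

At the start of a node's round, both its choice and whether it is early are determined. If it is early, the last parent coin to be revealed violates its constraint with conditional probability at least $1/3$. The expected number of violations is thus at least $\gamma_0n/3$. Lemma 3 with $\gamma=\gamma_0/3$ completes the proof. ∎
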